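# A short proof of the star cutset theorem for linear balanced matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A (0,1) matrix is linear and balanced when its bipartite representation has no cycle of length four and every chordless cycle has length divisible by four. Conforti and Rao proved that if such a graph has a cycle of length 2 modulo 4, then deleting some node together with its neighbors disconnects it. We give a short, self-contained proof. It also gives their sharper statement: for every cycle with a unique chord in such a graph, one end of the chord can serve as that node.

*Key words:* Balanced matrices, decomposition, star cutsets.

## 1. Introduction

### 1.1. The main result and its implications

Call a cycle of a bipartite graph *odd* if its length is 2 modulo 4. Write $N[x]$ for the set consisting of a node $x$ and its neighbors, and call this set a *star cutset* if its deletion leaves a disconnected graph. We give a new proof of the following theorem of Conforti and Rao (1992):

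> *If a simple bipartite graph has an odd cycle, but has neither a cycle of length four nor an odd chordless cycle, then it has a star cutset.*

We prove it in the strongest form they give, their Theorem 9.3, which specifies where the cutset lies and which nodes it separates. This is Theorem 5.1 below.

The bipartite representation of a (0,1) matrix $M$ has a node for each row and each column, and an edge for each entry equal to 1. Suppose that this graph satisfies the hypotheses above. The theorem then says that $M$ or $M^{\mathrm T}$ has a row whose deletion, along with the columns in which it has a 1, leaves a matrix that can be permuted into block-diagonal form.

### 1.2. Balanced matrices and earlier work

Berge (1972) showed that the packing and covering polytopes of balanced matrices are integral. For a survey of the subject see Conforti, Cornuéjols and Vušković (2006). Matrices with no odd cycle at all are totally unimodular, and their structure was described by Yannakakis (1985).

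The original proof of the star cutset theorem takes some thirty journal pages. It classifies the nodes having several neighbors on a cycle with a unique chord, and then proves separate cutset theorems for parachutes, chordless wheels and starred wheels. We know of no shorter proof in the literature. Conforti, Cornuéjols and Rao (1999) and Conforti, Cornuéjols, Kapoor and Vušković (2001) later decomposed all balanced matrices. Their proofs are long, and their theorems allow further outcomes, such as 2-joins. Aboulker et al. (2014) apply these later theorems to graphs with no cycle of length four.

Sections 3 and 4 contain preliminary facts, which are known in substance.

- Lemma 3.1 is a case of Lemma 3.1 of Conforti and Rao (1992), derived there from Conforti and Rao (1989).
- Lemma 3.2 is the familiar exclusion of odd wheels and odd 3-path configurations; see Truemper (1982).
- Lemma 4.2 is a form of the starred cycle formula of Conforti and Rao (1992, Theorem 3.5).
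- Theorem 4.3 is their two-star cutset theorem (their Theorem 4.1) without its node-minimality hypothesis. The idea of comparing four routes is theirs.

We prove all of these directly, and no cited result is used in any proof.

The new part is Section 5, which replaces Sections 5–9 of their paper, although one parity count in it (Case 1 of Claim 2) is modeled on their Lemma 5.1 and Theorem 5.3. We take a smallest counterexample, with chord $uv$, and examine the components left by deleting $N[u]\cup N[v]$. Minimality forces each component to be adjacent to at most two neighbors of $u$ and at most two neighbors of $v$. This leads quickly to a forbidden chordless cycle.

## 2. Definitions and notation

Graphs are finite, simple and bipartite. A *hole* is a chordless cycle. A graph is *balanced* if the length of every hole is divisible by four, and *linear* if it has no cycle of length four. Both properties pass to induced subgraphs. A linear balanced graph has no cycle of length less than eight, since a cycle of length six would be an odd hole or would have a chord creating a cycle of length four.

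The length of a path or cycle $P$ is its number of edges, denoted $|P|$. The *interior* $P^\circ$ of a path is what remains when its ends are deleted. A node is *adjacent to* a subgraph, or is a *neighbor* of it, if it lies outside the subgraph and has a neighbor in it. All congruences are modulo 4.

From now on $G$ is a linear balanced graph.

## 3. Odd cycles and holes

**Lemma 3.1.** *A shortest odd cycle $C$ of $G$ has exactly one chord.*

**Proof.** Since $G$ is balanced, $C$ has a chord. Any chord splits $C$ into two shorter cycles, neither of which is odd. So both arcs of $C$ between the ends of a chord have length $\equiv 3$.

Suppose that $C$ has two chords. If they do not cross, they span two edge-disjoint arcs. Replacing these arcs by the chords gives a shorter cycle of length $\equiv |C|-4$, which is odd.

If they cross, their ends divide $C$ into four arcs, and each pair of opposite arcs forms a cycle with the two chords. These two cycles have total length $|C|+4$, so one of them is odd. It is shorter than $C$, because the other has length greater than four. Both cases contradict the choice of $C$. □

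**Lemma 3.2.** *Let $H$ be a hole of $G$.*

(i) *A node outside $H$ with an odd number of neighbors on $H$ has exactly one.*

(ii) *Two adjacent nodes outside $H$ cannot both have an odd number of neighbors on $H$.*

**Proof.** (i) If a node has $k\ge2$ neighbors on $H$, they cut $H$ into $k$ arcs. Each arc forms a hole with the node, and so has length $\equiv2$. Hence $2k\equiv|H|\equiv0$, and $k$ is even.

(ii) Suppose that $x,y$ are two such nodes. By (i) they have unique neighbors $x',y'$ on $H$, which are distinct and nonadjacent. Each of the two arcs between $x'$ and $y'$ forms a hole with the path $x',x,y,y'$, and so has length $\equiv1$. Then $|H|\equiv2$, a contradiction. □

## 4. Rungs and the two-star cutset theorem

Fix an edge $uv$ of $G$, and put
$$A=N[u]\setminus\{u,v\},\qquad B=N[v]\setminus\{u,v\},\qquad X=V(G)\setminus(N[u]\cup N[v]).$$
The components of $G[X]$ are called *pieces*. A node of $X$ adjacent to $x\in A\cup B$ is said to be *labeled* $x$. Since $G$ has no cycle of length less than eight:

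- no two nodes of $A\cup B$ are adjacent;
- each node of $X$ has at most one label;
- no two labeled nodes are adjacent.

Any two neighbors of a piece are joined by a chordless path *through* the piece, that is, with its interior in the piece. A *rung* is a chordless path from a node of $A$ to a node of $B$ through some piece. Two rungs are *independent* if they are disjoint and no edge joins them. Thus the cycles whose unique chord is $uv$ are exactly those formed by $u$, $v$ and two independent rungs.

**Lemma 4.1.** *Two distinct pieces cannot have both a common neighbor in $A$ and a common neighbor in $B$.*

**Proof.** Otherwise there are two rungs with the same ends, one through each piece. They form a hole on which $u$ and $v$ have one neighbor each, contrary to Lemma 3.2(ii). □

**Lemma 4.2.** *Let $x,y\in A\cup B$ be distinct, and let $W$ be a chordless path of $G[X]$ from a node labeled $x$ to a node labeled $y$. Suppose that $W$ has $n$ nodes labeled $x$ or $y$. Then $|W|\equiv2n$ if $x,y$ are both in $A$ or both in $B$, and $|W|\equiv2n-1$ otherwise.*

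**Proof.** The $n$ nodes cut $W$ into $n-1$ subpaths. A subpath whose ends have the same label forms a hole with that label, so its length is $\equiv2$. Call the other subpaths *switches*. Their number $m$ is odd.

If $x,y\in A$, each switch forms a hole with the path $x,u,y$, and so has length $\equiv0$. Hence $|W|\equiv2(n-1-m)\equiv2n$. The case $x,y\in B$ is the same.

If, say, $x\in A$ and $y\in B$, each switch forms a hole with $x,u,v,y$, and so has length $\equiv3$. Suppose that $m\ge3$. The first and third switches are separated on $W$ by at least three edges, so together with $x$ and $y$ they form a hole of length $\equiv3+3+4\equiv2$. This is impossible. Hence $m=1$ and $|W|\equiv2(n-2)+3=2n-1$. □

**Theorem 4.3.** *Two independent rungs pass through different pieces.*

**Proof.** Let $R_1$, from $a\in A$ to $c\in B$, and $R_2$, from $b\in A$ to $d\in B$, be independent rungs through the same piece. Let $T=t_1,\dots,t_k$ be the interior of a shortest path in this piece from $R_1^\circ$ to $R_2^\circ$. Then $k\ge1$, only $t_1$ has neighbors in $R_1^\circ$, and only $t_k$ has neighbors in $R_2^\circ$.

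For $x\in\{a,c\}$ and $y\in\{b,d\}$, let $W_{xy}$ be the unique chordless path that starts at the neighbor of $x$ on $R_1$, follows $R_1^\circ$, then $T$, then $R_2^\circ$, and ends at the neighbor of $y$ on $R_2$. Its part before $T$ depends only on $x$, and its part after $T$ only on $y$. Hence
$$|W_{ab}|+|W_{cd}|=|W_{ad}|+|W_{cb}|.$$
Let $n_z$ be the number of nodes of $T$ labeled $z$, and put $s=4+n_a+n_b+n_c+n_d$. The path $W_{xy}$ has $2+n_x+n_y$ nodes labeled $x$ or $y$. By Lemma 4.2, the left side above is $\equiv2s$ and the right side is $\equiv2s-2$, a contradiction. □

## 5. Star Cutset Theorem

**Theorem 5.1.** *Let $C$ be a cycle with a unique chord $uv$ in a linear balanced graph $G$. Let $a,b$ be the neighbors of $u$ along $C$, and $c,d$ those of $v$. Then $c$ and $d$ lie in different components of $G-N[u]$, or $a$ and $b$ lie in different components of $G-N[v]$.*

**Proof.** Take a counterexample with as few nodes as possible, and use the notation of Section 4. Name the nodes so that $C$ consists of $u$, $v$ and independent rungs $R_1$ from $a$ to $c$ and $R_2$ from $b$ to $d$. These pass through pieces $K_1$ and $K_2$, which are distinct by Theorem 4.3. Let $P$ be a chordless $ab$-path in $G-N[v]$, and let $Q$ be a chordless $cd$-path in $G-N[u]$. The situation is symmetric under exchanging $u$ with $v$, and under exchanging $R_1$ with $R_2$.

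Minimality is used in the following form.

> $(*)$ Take any two independent rungs, any path of $G-N[v]$ joining their ends in $A$, and any path of $G-N[u]$ joining their ends in $B$. These four paths cover every node of $G$ other than $u$ and $v$.

Indeed, together with $u$ and $v$ they induce a counterexample.

In particular, every $ab$-path of $G-N[v]$ contains all of $A$, and every $cd$-path of $G-N[u]$ contains all of $B$. The nodes of $A$ cut $P$, and the nodes of $B$ cut $Q$, into subpaths that we call *segments*. Each segment passes through a piece.

**Claim 1.** (i) *Any two neighbors in $B$ of a piece are the ends of a segment of $Q$, and likewise for $A$ and $P$. In particular, a piece has at most two neighbors in each of $A$ and $B$.*

(ii) *The four ends of any two independent rungs are $a,b,c,d$.*

*Proof.* (i) If a third node of $B$ lay between the two neighbors on $Q$, a detour through the piece would give a $cd$-path of $G-N[u]$ that misses it.

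(ii) Apply $(*)$ to the two rungs and the subpaths of $P$ and $Q$ that join their ends. None of $a,b,c,d$ is interior to any of these four paths, so each is an end of one of the rungs.

**Claim 2.** *Every neighbor of $K_1$ or $K_2$ is one of $a,b,c,d$.*

*Proof.* By symmetry, suppose that $x\in B\setminus\{c,d\}$ is adjacent to $K_1$. By Claim 1(i), the neighbors of $K_1$ in $B$ are exactly $c$ and $x$, and no piece is adjacent to both $c$ and $d$.

*Case 1: $x$ is adjacent to $K_2$.* Take a shortest sequence
$$K_1=L_0,\ y_1,\ L_1,\ \dots,\ y_r,\ L_r=K_2$$
of pieces $L_i$ and nodes $y_i\in A$ such that $y_i$ is adjacent to $L_{i-1}$ and $L_i$. The path $P$ shows that one exists. Its terms are distinct, and $y_i$ is adjacent to no other piece in it. For $z\in B$, let $I(z)$ be the set of indices $i$ such that $z$ is adjacent to $L_i$.

Let $i<j$ be consecutive members of $I(z)$. Chordless paths through $L_i,\dots,L_j$ join $z,y_{i+1},\dots,y_j,z$ into a hole. On this hole $v$ has one neighbor and $u$ has $j-i$, so $j-i$ is even by Lemma 3.2(ii). Thus all members of $I(z)$ have the same parity.

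Since $0,r\in I(x)$, the number $r$ is even. Since $0\in I(c)$ and $r\in I(d)$, the disjoint sets $I(c)$ and $I(d)$ consist of even numbers. Choose $i\in I(c)$ and $j\in I(d)$ with $|i-j|$ minimum. The part of the sequence from $L_i$ to $L_j$ gives a chordless $cd$-path, which forms a hole with $v$. On this hole $u$ has $|i-j|+1$ neighbors. This number is odd and at least three, contrary to Lemma 3.2(i).

*Case 2: $x$ is not adjacent to $K_2$.* A rung from $a$ to $x$ through $K_1$ with no node labeled $b$ would be independent of $R_2$, contrary to Claim 1(ii). Hence:

> $(\dagger)$ Every path in $K_1$ from a node labeled $a$ to a node labeled $x$ contains a node labeled $b$.

Let $t_0,t_1,\dots,t_k$ be a shortest path in $K_1$ from $R_1^\circ$ to a node labeled $x$. No node of $R_1^\circ$ is labeled $b$, so by $(\dagger)$ some $t_i$ with $0<i<k$ is labeled $b$. By Claim 1(i), the neighbors of $K_1$ are therefore exactly $a,b,c,x$. Also $x$ has no neighbor in $R_1^\circ$, since $k>0$.

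Let $t_j$ be the last labeled node before $t_k$, so that $j\ge i$. Its label is not $x$, by the choice of the path, and is not $a$, by $(\dagger)$.

Suppose that $t_j$ is labeled $c$. Then $j\ge i+2$, because labeled nodes are nonadjacent. There is an $ab$-path whose interior lies in $R_1^\circ\cup\{t_1,\dots,t_i\}$. There is also a $cd$-path consisting of $c,t_j,\dots,t_k,x$ followed by the part of $Q$ from $x$ to $d$. That part avoids $K_1$, since each of its segments has an end outside $\{c,x\}$. Both paths, as well as $R_1$ and $R_2$, miss $t_{j-1}$. This contradicts $(*)$.

So $t_j$ is labeled $b$, and $b,t_j,\dots,t_k,x$ is a rung. If $j\ge2$, this rung is independent of $R_1$, contrary to Claim 1(ii). Hence $j=1$. Follow $R_1$ from $c$ to the first neighbor of $t_1$, and continue along $t_1,\dots,t_k,x,v,c$. This is a hole on which the only neighbor of $u$ is $v$ and the only neighbor of $b$ is $t_1$. Since $u$ and $b$ are adjacent, this contradicts Lemma 3.2(ii), and the claim is proved.

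**Claim 3.** *No piece other than $K_1$ and $K_2$ has neighbors in both $A$ and $B$.*

*Proof.* Call a rung *clean* if the first and last nodes of its interior are its only labeled nodes. By Claim 2, $R_1$ and $R_2$ are clean. If a connected subset of $X$ has labels from both $A$ and $B$, then it contains the interior of a clean rung: take a shortest path in it between the two kinds of label.

Suppose that a piece $K$ violates the claim. Let $R$ be any clean rung through $K$, with ends $y\in A$ and $z\in B$. If $y\ne a$ and $z\ne c$, then $R$ is independent of $R_1$. Claim 1(ii) then gives $(y,z)=(b,d)$, and the pieces $K,K_2$ contradict Lemma 4.1. Hence $y=a$ or $z=c$. Symmetrically, $y=b$ or $z=d$. So $(y,z)$ is $(a,d)$ or $(b,c)$. These pairs cannot both occur, since by Lemma 4.1 $K$ is not adjacent to both $a$ and $c$. Thus *all clean rungs through $K$ have the same ends*.

Since labeled nodes are nonadjacent, $R^\circ$ has an unlabeled node $w$. By $(*)$, $w$ lies on $P$ or $Q$, and by symmetry we may assume that it lies on a segment $S$ of $Q$. As $Q$ is chordless and contains $B$, the only nodes of $S$ with a label in $B$ are the two next to its ends.

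Let $z'$ be either end of $S$. Walk along $R$ from the neighbor of $y$ to $w$, and then along $S$ to the neighbor of $z'$. This walk lies in $K$, its first node has a label in $A$, and the only label from $B$ on it is $z'$. So there is a clean rung through $K$ ending at $z'$. The two choices of $z'$ give clean rungs with different ends. This contradiction proves the claim.

We now finish the proof by constructing a hole that violates Lemma 3.2(ii). If some node of $B$ is adjacent to both $K_1$ and $K_2$, let $Q'$ be the path consisting of that node alone.

Otherwise let $Q'=Q$. In this case, by Claim 2, the only neighbor of $K_1$ in $B$ is $c$, and the only one of $K_2$ is $d$. So the segments of $Q$ pass through pieces other than $K_1$ and $K_2$, and by Claim 3 these pieces have no neighbor in $A$. Therefore $u$, $R_1$, $Q$ and $R_2$ form a hole. On it $v$ has $|B|+1\ge3$ neighbors, so $|B|$ is odd by Lemma 3.2(i).

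In either case $Q'$ is a chordless path with the following properties:

- it contains an odd number of nodes of $B$, including its first and last nodes;
- its other nodes lie in pieces that have no neighbor in $A$;
- only its first node is adjacent to $K_1$, and only its last node is adjacent to $K_2$.

By symmetry there is a path $P'$ with the same properties, with $A$ and $B$ exchanged. The paths $P'$ and $Q'$ are disjoint, and no edge joins them. Connect their first nodes by a rung through $K_1$, and their last nodes by a rung through $K_2$. The result is a hole on which $u$ and $v$ both have an odd number of neighbors, contrary to Lemma 3.2(ii). □

**Corollary 5.2.** *A linear balanced graph with an odd cycle has a star cutset. If it is the bipartite representation of $M$, then $M$ or $M^{\mathrm T}$ has a row such that deleting this row, and the columns in which it has a 1, leaves a matrix that can be permuted into block-diagonal form with two nonzero blocks.*

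**Proof.** By Lemma 3.1 there is a cycle $C$ with a unique chord $uv$. By Theorem 5.1 and symmetry, we may assume that $c$ and $d$ lie in different components of $G-N[u]$. So $N[u]$ is a star cutset.

Transposing if necessary, let $u$ represent a row. Then $G-N[u]$ represents the matrix left by the stated deletion. The components of $c$ and $d$ each contain an edge of $C$. Take the component of $c$ as one block and the union of the remaining components as the other. □

## 6. Concluding remarks

Conforti and Rao (1992, Section 10) asked for a more elementary proof of their theorem. The saving here comes from minimizing the whole counterexample, where they minimize a cycle and its connecting paths inside a fixed graph. A node not needed for the two rungs or the two connecting paths is then simply absent, so its attachments never have to be classified. Their auxiliary cutset theorems for wheels and parachutes are not needed, and we have not reproved them.
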